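# How Far Apart Must Change-Points Be? Piecewise-Stationary Bandits with Reactive Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms built on a change-point detector are usually analyzed assuming that changes are far apart. If the changes are fixed in advance, this assumption is not needed to get $\tilde O(\sqrt{A\Upsilon T})$ regret with $A$ arms, $T$ rounds and an unknown number $\Upsilon$ of breakpoints. We show that it is needed if changes can *react* to past actions, and we determine how much separation is required. Suppose that a change of size $\Delta$ lasts at least $\kappa/\Delta$ rounds. Among policies that are near-optimal on stationary problems, the best possible regret is, up to logarithmic factors,
$$\sqrt{A\Upsilon T}+\min\{\Upsilon\sqrt{AT},\ AT/\kappa,\ T\}.$$
One index policy, based on the Bernoulli GLR test, attains this rate without knowing $\Upsilon$ or $\kappa$. It also has near-optimal regret on all problems whose changes are fixed in advance, with no separation.

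**Keywords:** Multi-Armed Bandits; Change-Point Detection; Adaptive Adversaries; Lower Bounds.

## 1. Introduction

In a piecewise-stationary bandit, an agent repeatedly selects one of $A$ arms whose mean rewards change at $\Upsilon$ unknown rounds. A natural strategy is to run a stationary algorithm and restart it when a test detects a change. GLR-klUCB (Besson, Kaufmann, Maillard and Seznec, 2022) does so without knowing $\Upsilon$. Its $\tilde O(\sqrt{A\Upsilon T}/\Delta^2)$ regret bound for changes of size $\Delta$ requires the $k$-th change to be about $\sqrt{AT/k}/\Delta^2$ rounds away from its neighbors.

This condition looks like a weakness of the method, since other algorithms reach $\tilde O(\sqrt{A\Upsilon T})$ regret with neither separation nor knowledge of $\Upsilon$ (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021). However, their analyses rely on changes that are fixed before the interaction starts. In applications, changes are often a response to the agent: an item loses its appeal once recommended, or other devices move when a radio channel is used.

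We prove that for such *reactive* changes, separation cannot be dispensed with. The rate $\sqrt{A\Upsilon T}$ remains attainable when $\Upsilon$ is known. When it is not, this rate requires a change of size $\Delta$ to last about $\sqrt{AT/\Upsilon}/\Delta$ rounds. For changes of constant size, this is the scale assumed by Besson et al.

Our contributions are the following.

1. We prove a lower bound for every policy with $\tilde O(\sqrt{AT})$ regret on stationary problems. Without separation, $\sqrt{T/A}$ reactive breakpoints force $\tilde\Omega(T)$ regret. If changes can be small, even segments of length $T^{0.99}$ do not allow optimal adaptation to $\Upsilon$.
2. We give an index policy, Alert-UCB, that matches the lower bound simultaneously for all $\Upsilon$ and $\kappa$.
3. For changes fixed in advance, we show that Alert-UCB is near-optimal on all instances, whereas GLR-klUCB can have regret $T^{3/4}$ with one breakpoint.

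**Outline.** Section 2 presents the model and earlier work. Section 3 gives two properties of the GLR test, and Section 4 describes the algorithm. The upper and lower bounds are stated and proved in Section 5. Auxiliary proofs are in the appendices.

## 2. Setup and Related Work

Let $T\ge A\ge2$. In round $t$, the environment assigns to each arm $a$ a distribution on $[0,1]$ with mean $\mu_a(t)$. The agent selects an arm $A_t$, using its past observations and fresh randomness, and observes a reward drawn from the distribution of $A_t$.

Let $\mathcal F_t$ be generated by the private randomness of the environment and by all that happens in rounds $1,\dots,t$, including the agent's random draws. The environment is *reactive* if the distributions of round $t$ are $\mathcal F_{t-1}$-measurable. It is *oblivious* if they are deterministic, and *stationary* if, in addition, they do not depend on $t$. With $\mu^\star(t)=\max_a\mu_a(t)$, the regret is measured along the realized trajectory:
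$$R_T=\mathbb E\Big[\sum_{t=1}^T\big(\mu^\star(t)-\mu_{A_t}(t)\big)\Big].$$

Arm $a$ has a *changepoint* at $\tau$ if $\mu_a(\tau)\ne\mu_a(\tau-1)$. Its *size* is $|\mu_a(\tau)-\mu_a(\tau-1)|$. A *breakpoint* is a round in which some arm has a changepoint. The breakpoints cut the horizon into *segments*.

**Definition 1.** For $0\le\Upsilon<T$ and $\kappa\ge0$, the class $\mathcal C(\Upsilon,\kappa)$ contains the reactive environments in which, almost surely:

- there are at most $\Upsilon$ breakpoints;
- an arm with a changepoint of size $\Delta$ at $\tau$ has no changepoint in $(\tau,\tau+\kappa/\Delta)$.

No minimal size of change is assumed, and $\kappa=0$ imposes no separation. Throughout, $c$ and $C$ denote positive absolute constants, and $x/0=+\infty$ for $x>0$.

### 2.1 Adaptive Adversaries

In adversarial bandits, Exp3.S (Auer et al., 2002) competes with sequences of arms having a known number of switches. Zhang (2026) recently removed this knowledge for oblivious adversaries.

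The work closest to our lower bound is that of Marinov and Zimmert (2021); see also Qian and Wei (2026). They show that, against an adaptive adversary, one cannot be optimal against both fixed and switching comparators in the same run. This constrains policies whose regret against the best fixed arm is small on *every* reward sequence. Policies for the stochastic model need not have this property, as they may explore more once they notice a change. We only assume small regret on stationary problems, so our environment must also go unnoticed. As in the construction of Marinov and Zimmert, it changes after a prescribed number of pulls. Hiding a good arm between rare pulls is an idea of Garivier and Moulines (2011).

### 2.2 Algorithms Based on Change-Point Detection

The analyses of Liu et al. (2018), Cao et al. (2019), Besson et al. (2022), Huang et al. (2025) and Gerogiannis et al. (2026) assume enough separation for forced exploration to reveal the changes. The per-arm assumption that Besson et al. use for local restarts implies Definition 1 with $\kappa$ of order at least $\sqrt{AT/\Upsilon}$.

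Besson et al. ask for an analysis of GLR-klUCB that allows for missed changes. The next result, proved in Appendix A, shows that no such analysis can give the minimax rate on all instances.

**Proposition 2.** *Run GLR-klUCB on two arms, with local or global restarts, exploration sequence $\alpha_k=\alpha_0\sqrt{2k\ln(T)/T}$ for a fixed $\alpha_0>0$, and any detection threshold of at least $\frac12\ln T$. There are oblivious instances with one breakpoint on which $R_T=\Omega(T^{3/4})$.*

### 2.3 Adapting to the Number of Breakpoints

For oblivious environments, AdSwitch (Auer et al., 2019) attains the minimax rate up to logarithms by checking bad arms at random times and at all accuracies. Chen et al. (2019) and Wei and Luo (2021) extend this result with random replays. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) count only changes that affect the best arm. Our alerts are an index version of these checks and replays. Increasing the exploration with the square root of the number of restarts comes from Auer et al. and Besson et al.

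These analyses use the fact that a change does not end *because* it is being checked. A reactive environment can end it for precisely that reason.

## 3. The Bernoulli GLR Test When Changes Are Missed

Let $\mathrm{kl}$ be the binary relative entropy, and let $\hat Y_{i:j}$ be the average of $Y_i,\dots,Y_j\in[0,1]$. The Bernoulli GLR statistic is
$$\mathrm{GLR}(n)=\max_{1\le s<n}\Big[s\,\mathrm{kl}(\hat Y_{1:s},\hat Y_{1:n})+(n-s)\,\mathrm{kl}(\hat Y_{s+1:n},\hat Y_{1:n})\Big],$$
with $\mathrm{GLR}(1)=0$. The bracket can only increase if $\hat Y_{1:n}$ is replaced by another value in both terms. We set
$$\beta=\lceil6\ln T\rceil,\qquad \omega(n)=\sqrt{\beta/n},$$
and raise an *alarm* when $\mathrm{GLR}(n)>2\beta$.

Our first property is deterministic. It holds however many changes the test has missed.

**Lemma 3.** *If $\mathrm{GLR}(n)\le2\beta$ for all $n\le N$, then for all $0\le i<j\le N$,*
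$$|\hat Y_{1:j}-\hat Y_{1:N}|\le\omega(j),\qquad|\hat Y_{i+1:j}-\hat Y_{1:N}|\le2\omega(j-i).$$

*Proof.* Pinsker's inequality $\mathrm{kl}(x,y)\ge2(x-y)^2$, applied to $\mathrm{GLR}(N)$ with $s=j$, gives the first bound. Applied to $\mathrm{GLR}(j)$ with $s=i$, it gives $|\hat Y_{i+1:j}-\hat Y_{1:j}|\le\omega(j-i)$. These bounds are trivial for $j=N$ and $i=0$ respectively. Adding them gives the second claim. ∎

The second property is proved in Appendix B.

**Lemma 4.** *Let $\mathcal E_1$ be the event that, whenever $n$ consecutive rewards of one arm are all drawn with the same mean $x$, their average $\hat Y$ satisfies $n\,\mathrm{kl}(\hat Y,x)\le\beta$. For any policy and any reactive environment, $\mathbb P(\mathcal E_1^c)\le2T^3e^{-\beta}$.*

## 4. The Alert-UCB Algorithm

Let $n_a(s,t)$ be the number of pulls of arm $a$ in rounds $s,\dots,t-1$, and let $\hat\mu_a(s,t)$ be their average reward.

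Alert-UCB has no forced exploration. Instead, each round $s$ receives a random *depth* $H_s$, which is usually zero. A positive depth is an *alert*: every arm is treated as if it might have changed at $s$, until it has been pulled $H_s$ more times.

> **Algorithm 1: Alert-UCB**
>
> **Input:** a non-decreasing sequence $\eta_1,\dots,\eta_T\in[(AT)^{-1/2},1]$. Set $k=1$ and $t_1=1$.
>
> For $t=1,\dots,T$:
>
> 1. Draw $V_t$ uniformly in $(0,1)$ and set $H_t=\lfloor(\eta_k/V_t)^2\rfloor$.
> 2. Call $s\in\{t_k,\dots,t\}$ *open* for arm $a$ if $s=t_k$ or $n_a(s,t)<H_s$. Compute
> $$I_a(t)=\max_{s\text{ open for }a}\big[\hat\mu_a(s,t)+14\,\omega(n_a(s,t))\big],$$
> where the bracket is $+\infty$ if $n_a(s,t)=0$.
> 3. Play $A_t\in\arg\max_aI_a(t)$.
> 4. Apply the GLR test to the rewards of $A_t$ collected in rounds $t_k,\dots,t$. On an alarm, set $t_{k+1}=t+1$ and increase $k$ by one.

*Episode* $k$ consists of the rounds $t_k,\dots,t_k'$, where $t'_k$ is the round of its alarm, or $T$ if there is none. For a round $s$ of episode $k$ and an integer $h\ge1$,
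$$\mathbb P(H_s\ge h\mid\mathcal F_{s-1})=\eta_k/\sqrt h.\tag{1}$$

The analysis compares the quantities of an episode with its *final* empirical means. Omitting the dependence on $k$, define
$$\nu_a=\hat\mu_a(t_k,t'_k),\qquad\nu^\star=\max_a\nu_a,\qquad g_a=\nu^\star-\nu_a,$$
with $\nu_a=0$ if $n_a(t_k,t'_k)=0$. The reward of round $t'_k$ is not included. Let $m_a(t)$ be the smallest value of $n_a(s,t)$ over the rounds $s$ open for $a$, and let $I^\star(t)=\max_aI_a(t)$.

**Proposition 5.** *Let $t_k\le s\le t\le t'_k$.*

*(a) We have $\nu_a+12\,\omega(m_a(t))\le I_a(t)\le\nu_a+16\,\omega(m_a(t))$. In particular, $I^\star(t)\ge\nu^\star$.*

*(b) On $\mathcal E_1$, if arm $a$ has mean $x$ in rounds $s,\dots,t-1$, then $|x-\nu_a|\le3\,\omega(n_a(s,t))$.*

*(c) On $\mathcal E_1$, there are at most $\Upsilon+1$ episodes.*

*Proof.* The episode has no alarm before $t'_k$, so Lemma 3 gives $|\hat\mu_a(s,t)-\nu_a|\le2\omega(n_a(s,t))$. This proves (a). Together with Pinsker's inequality, it proves (b). On $\mathcal E_1$, rewards with a common mean $x$ have a statistic of at most $2\beta$, as we see by replacing $\hat Y_{1:n}$ with $x$. An alarm thus implies a breakpoint in $(t_k,t'_k]$, which proves (c). ∎

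## 5. Regret Analysis

### 5.1 Regret Upper and Lower Bounds

**Theorem 6.** *With $\eta_k=\sqrt{k/(AT)}$, Alert-UCB satisfies the following bounds.*

*(i) On $\mathcal C(\Upsilon,0)$,*
$$R_T\le C\beta^{3/2}(\Upsilon+1)\sqrt{AT}.$$

*(ii) On $\mathcal C(\Upsilon,\kappa)$ with $\kappa>0$,*
$$R_T\le C\beta^{7/2}\sqrt{A(\Upsilon+1)T}+C\beta^6\,AT/\kappa.$$

*(iii) On every oblivious environment with at most $\Upsilon$ breakpoints,*
$$R_T\le C\beta^{5/2}\sqrt{A(\Upsilon+1)T}.$$

*(iv) If instead $\eta_k=\eta$ for all $k$, then on $\mathcal C(\Upsilon,0)$,*
$$R_T\le C\beta^{3/2}\big(\eta AT+(\Upsilon+1)/\eta\big).$$

**Theorem 7.** *Consider any policy whose regret is at most $B$ on all stationary Bernoulli instances, where $\sqrt{AT}\le B\le cT$.*

*(a) For all $\Upsilon$ and $\kappa$, there is an environment in $\mathcal C(\Upsilon,\kappa)$, with all changes of size $1/4$, on which*
$$R_T\ge c\min\Big\{\Upsilon\,\frac{AT}B,\ \frac1\kappa\Big(\frac{AT}B\Big)^2,\ T\Big\}.$$

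*(b) Let $CB/(AT)\le\Delta\le1/(64\sqrt{\ln T})$ and $W=AT/(B\Delta\ln T)$. For all $\Upsilon$ and all integers $1\le L\le T$, there is a reactive environment with at most $\Upsilon$ breakpoints, all changes of size $2\Delta$ and all segments of length at least $L$, on which*
$$R_T\ge c\,\frac{AT}{B\ln T}\min\Big\{\Upsilon,\ \frac WL,\ \sqrt{\frac TW}\Big\}.$$

Our main result combines these two theorems.

**Corollary 8.** *Let $2\le\Upsilon\le T/(4\max\{A,\kappa\})$ and*
$$\Psi=\sqrt{A\Upsilon T}+\min\{\Upsilon\sqrt{AT},\ AT/\kappa,\ T\}.$$
*Alert-UCB with $\eta_k=\sqrt{k/(AT)}$ has regret at most $C\beta^{3/2}\sqrt{AT}$ on stationary instances and at most $C\beta^6\Psi$ on $\mathcal C(\Upsilon,\kappa)$.*

*Conversely, if a policy has regret at most $b\sqrt{AT}$ on stationary instances, with $1\le b\le c\sqrt{T/A}$, then its regret is at least $c\Psi/b^2$ on some environment in $\mathcal C(\Upsilon,\kappa)$.*

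There are three regimes.

| Separation | Optimal regret, up to logarithms |
|---|---|
| $\kappa\ge\sqrt{AT/\Upsilon}$ | $\sqrt{A\Upsilon T}$ |
| $\max\{A,\sqrt{AT}/\Upsilon\}\le\kappa\le\sqrt{AT/\Upsilon}$ | $AT/\kappa$ |
| smaller $\kappa$ | $\min\{\Upsilon\sqrt{AT},T\}$ |

**The price of not knowing $\Upsilon$.** With $\eta=\sqrt{(\Upsilon+1)/(AT)}$, Theorem 6(iv) gives $\tilde O(\sqrt{A(\Upsilon+1)T})$ regret without separation. The second term of $\Psi$ therefore comes only from adaptation. The lower bound applies to AdSwitch and to the reduction of Wei and Luo (2021), so their guarantees cannot extend to reactive changes. The rate in Theorem 6(iii) is known. We include it because the same policy attains it.

**The dependence on the size of the changes.** Theorem 7(b) shows that size times duration is the right measure of separation for small changes too. Fix $A$, and consider changes of size $T^{-x}$ and segments of length at least $T^y$, with $0<x<1/2$ and $0\le y<1$.

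- If $y\ge x+1/2$, Theorem 6(ii) gives $\tilde O(\sqrt{\Upsilon T})$ regret for every $\Upsilon\ge1$.
- If $y<x+1/2$, take $\Upsilon=\lfloor T^z\rfloor$ with $z=\min\{x+\frac12-y,\ \frac14-\frac x2\}>0$. Every policy with $\tilde O(\sqrt T)$ stationary regret then has worst-case regret $\tilde\Omega(\Upsilon\sqrt T)$.

### 5.2 Proof of Corollary 8

The upper bounds follow from Theorem 6(i), Theorem 6(ii) and $R_T\le T$. For the converse, Theorem 7(a) with $B=b\sqrt{AT}$ accounts for the second term of $\Psi$. The first term comes from the next lemma, proved in Appendix D. ∎

**Lemma 9.** *If $2\le\Upsilon\le T/(4\max\{A,\kappa\})$, every policy has regret at least $c\sqrt{A\Upsilon T}$ on some oblivious environment in $\mathcal C(\Upsilon,\kappa)$.*

### 5.3 Proof of Theorem 6

Define the *deficit* $D_t=(\mu^\star(t)-I^\star(t))_+$, which measures the failure of optimism in round $t$. The rest of the regret is bounded in Appendix C.

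**Lemma 10.** *For any event $\mathcal E\subseteq\mathcal E_1$,*
$$R_T\le T\,\mathbb P(\mathcal E^c)+C\sqrt{\beta A(\Upsilon+1)T}+C\beta^{3/2}\eta_{\Upsilon+1}AT+\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_tD_t\Big].$$

A *scale* is a number $\varepsilon=2^{-j}\in[1/T,1]$. There are at most $\min\{\beta,T\}$ scales. Set
$$h(\varepsilon)=\frac{81\beta}{\varepsilon^2},\qquad\ell(\varepsilon)=4A\beta\,h(\varepsilon),\qquad d_k=36A\beta^{3/2}\eta_k,\qquad Z_k=\frac{9\beta^{3/2}}{\eta_k}.$$
The first two quantities are integers, $d_k\ge1/T$, and
$$\varepsilon\ge d_k\quad\Longrightarrow\quad\ell(\varepsilon)\le\sqrt{h(\varepsilon)}/\eta_k\le Z_k/\varepsilon.\tag{2}$$

**First step: the good event.** For each episode index $k$ and each scale $\varepsilon$, we use three families of rules that *mark* rounds of episode $k$. Below, $\theta$ ranges over the grid $\{0,1/T,\dots,1\}$.

- **(R1)** For a fixed interval of rounds, mark the rounds in that interval.
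- **(R2)** (Only for oblivious environments.) Mark $s$ if $\mu^\star(s)\ge\theta+\varepsilon$ and there is no breakpoint in $(s,s+\ell(\varepsilon))$.
- **(R3)** Consider a changepoint of arm $a$ at a round $\tau$ of the episode, with new mean $x$ and $n_a(t_k,\tau)\ge1$. Call it *critical* if its size is at most $8\varepsilon$ and
$$|x-y|\ge\max\Big\{\varepsilon,\frac{\theta-y}2\Big\}\quad\text{whenever }|y-\hat\mu_a(t_k,\tau)|\le\omega(n_a(t_k,\tau)).\tag{3}$$
Mark the rounds in the *window* $[\tau,\tau+\kappa/(16\varepsilon))$ of each critical changepoint.

Under each rule, the event that $s$ is a marked round of episode $k$ belongs to $\mathcal F_{s-1}$. We introduce two more events.

- $\mathcal E_2$: for all integers $k,h\in[1,T]$, every interval $J$ of at most $\sqrt h/\eta_k$ rounds inside episode $k$ satisfies $\sum_{s\in J}\min\{H_s,h\}\le2\beta h$.
- $\mathcal E_3$: for every $k$, every scale $\varepsilon$ and every rule, if at least $\lfloor Z_k/\varepsilon\rfloor+1$ rounds are marked, then one of the first $\lfloor Z_k/\varepsilon\rfloor+1$ of them has $H_s\ge h(\varepsilon)$.

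**Lemma 11.** *The event $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ satisfies $\mathbb P(\mathcal E^c)\le5/T^2$.*

The proof is in Appendix B. From now on we work on $\mathcal E$ and fix an episode $k$. We let $\theta$ be the smallest grid point with $\theta\ge\nu^\star$. This choice depends on the future, which is allowed because $\mathcal E_3$ covers all grid points.

**Second step: what an alert reveals.** Say that a value $x$ is *$\varepsilon$-visible* for arm $a$ if
$$|x-\nu_a|\ge\max\{\varepsilon,g_a/2\}.$$
Say that round $s$ is *$\varepsilon$-exposed* if the rounds $s,\dots,s+\ell(\varepsilon)-1$ belong to the episode and some arm keeps a constant, $\varepsilon$-visible mean during them.

**Lemma 12.** *Let $\varepsilon\ge d_k$ be a scale. Every $\varepsilon$-exposed round $s$ has $H_s<h(\varepsilon)$. Consequently, if all the rounds marked by a rule, except possibly the last $\ell(\varepsilon)$ of them, are $\varepsilon$-exposed, then this rule marks at most $2Z_k/\varepsilon$ rounds.*

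*Proof.* Write $h=h(\varepsilon)$ and $J=\{s,\dots,s+\ell(\varepsilon)-1\}$, where $s$ is exposed. Note that $h\le|J|\le T$.

We count the rounds $t\in J$ with $m_{A_t}(t)<h$. For each of them, some round $s'$ is open for $A_t$ with $n_{A_t}(s',t)<h$. The case $s'\le s$ implies $n_{A_t}(s,t)<h$, so it accounts for at most $Ah$ rounds. Each $s'\in J$ with $s'>s$ accounts for at most $A\min\{H_{s'},h\}$ rounds. By (2) and $\mathcal E_2$, the total is at most $Ah(1+2\beta)<|J|$.

Some $t\in J$ therefore has $m_{A_t}(t)\ge h$, and Proposition 5(a) gives $I^\star(t)\le\nu^\star+16\,\omega(h)$.

Suppose that $H_s\ge h$. Let arm $a$ keep the visible mean $x$ on $J$, and let $n=n_a(s,t)$. If $n<h$, then $s$ is open for $a$, so
$$\nu_a+12\,\omega(n)\le I_a(t)\le\nu^\star+16\,\omega(h).$$
If $n\ge h$, then $\omega(n)\le\omega(h)$. In both cases, Proposition 5(b) yields
$$|x-\nu_a|\le3\,\omega(n)\le\frac{g_a}4+4\,\omega(h)=\frac{g_a}4+\frac{4\varepsilon}9<|x-\nu_a|,$$
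a contradiction. This proves the first claim. By $\mathcal E_3$, a rule as in the second claim marks at most $Z_k/\varepsilon+\ell(\varepsilon)$ rounds, and (2) concludes. ∎

Apply Lemma 12 to (R1), with a scale $\varepsilon\in(r/2,r]$. We obtain a bound on how long a visible mean can last:
$$\begin{gathered}\text{if }r=|x-\nu_a|\ge\max\{2d_k,g_a/2\},\text{ then arm }a\text{ keeps the mean }x\\ \text{for at most }4Z_k/r\text{ consecutive rounds of the episode.}\end{gathered}\tag{4}$$

**Third step: proof of (i) and (iv).** Breakpoints and restarts cut the horizon into at most $2\Upsilon+1$ pieces. Consider a piece in episode $k$, with optimal arm $a$ of mean $x$. On this piece, $D_t\le(x-\nu^\star)_+$. If $x-\nu^\star\ge2d_k$, then (4) applies with $r=x-\nu^\star+g_a$, and the deficits of the piece sum to at most $4Z_k$. Hence
$$\sum_tD_t\le2d_{\Upsilon+1}T+4(2\Upsilon+1)Z_1.$$
Lemmas 10 and 11 give (i). They also give (iv), since $\sqrt{A(\Upsilon+1)T}\le\eta AT+(\Upsilon+1)/\eta$.

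In the remaining steps $\eta_k=\sqrt{k/(AT)}$, so that
$$d_{\Upsilon+1}T+\sum_{k\le\Upsilon+1}Z_k\le C\beta^{3/2}\sqrt{A(\Upsilon+1)T},\qquad\sum_{k\le\Upsilon+1}Z_k^2\le C\beta^4AT.\tag{5}$$

**Fourth step: proof of (iii).** Let $\varepsilon\ge d_k$. At a round $s$ marked by (R2), the optimal arm $a$ satisfies $\mu_a(s)-\nu_a\ge\varepsilon+g_a$. So $s$ is $\varepsilon$-exposed, unless it is among the last $\ell(\varepsilon)$ rounds of the episode. Thus (R2) marks at most $2Z_k/\varepsilon$ rounds.

We have $D_t\le(\mu^\star(t)-\theta)_++1/T$. When $\mu^\star(t)-\theta\ge2d_k$, choose the scale with $\varepsilon\le\mu^\star(t)-\theta<2\varepsilon$. There are two cases.

- Round $t$ is marked at this scale. Such rounds contribute at most $4Z_k$ per scale to the sum of $\mu^\star(t)-\theta$.
- The next breakpoint is at $t+j$ with $j<\ell(\varepsilon)$. Then $2\varepsilon\le36\beta\sqrt{A/j}$. Such rounds contribute at most $72\beta\sqrt{An}$ in a segment of length $n$.

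By the Cauchy–Schwarz inequality,
$$\sum_tD_t\le1+2d_{\Upsilon+1}T+4\beta\sum_{k\le\Upsilon+1}Z_k+72\beta\sqrt{A(\Upsilon+1)T}.$$
With (5) and Lemmas 10 and 11, this proves (iii).

**Fifth step: proof of (ii).** Rule (R2) is no longer available, because the environment can end a change after seeing an alert. It cannot do so just after a critical changepoint. We show that critical changepoints form few clusters, and that every large deficit occurs soon after one of them. Set
$$d'_k=\max\{d_k,\ 5184A\beta^2/\kappa\},$$
so that $\ell(\varepsilon)\le\kappa/(16\varepsilon)$ for every scale $\varepsilon\ge d'_k$.

*Critical changepoints form few clusters.* Fix a scale $\varepsilon\ge d'_k$. By Lemma 3, we may take $y=\nu_a$ in (3). The new mean of a critical changepoint is therefore $\varepsilon$-visible. By Definition 1, it is kept throughout $[\tau,\tau+\kappa/(8\varepsilon))$. Each round marked by (R3) is thus $\varepsilon$-exposed, unless it is among the last $\ell(\varepsilon)$ rounds of the episode. By Lemma 12, at most $2Z_k/\varepsilon$ rounds are marked.

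Go through the critical changepoints in chronological order. *Select* each one that is not in the window of a previously selected one. The selected windows are disjoint, and all but the last lie inside the episode. Hence:
$$\text{at most }1+32Z_k/\kappa\text{ changepoints are selected at scale }\varepsilon.\tag{6}$$
Moreover, for each critical changepoint $\tau$ there is a selected $\sigma\le\tau$ such that all rounds in $[\sigma,\tau]$ are marked. Thus
$$\tau-\sigma\le2Z_k/\varepsilon.\tag{7}$$

*Every large deficit follows a critical changepoint.* Let $t$ be a round of the episode with $D_t\ge3d'_k$, and let $a$ be optimal at $t$. Going backwards from $t$ to $t_k$, let $x_0,x_1,\dots$ be the successive values of the mean of $a$. Put $r_i=|x_i-\nu_a|$. Since $x_0=I^\star(t)+D_t$, Proposition 5(a) gives
$$r_0\ge D_t+g_a,\qquad n_a(t_k,t)\ge144\beta/r_0^2.\tag{8}$$

Let $j$ be the smallest index such that $x_j$ ends the list or $r_{j+1}<2r_j$. Then $r_i\ge2^ir_0$ for all $i\le j$. By Proposition 5(b), at most $9\beta/r_i^2$ of the pulls counted in (8) occur during the stretch with mean $x_i$. The stretches $0,\dots,j$ therefore contain at most $12\beta/r_0^2$ of these pulls.

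It follows that $x_j$ does not end the list. Its stretch starts at a changepoint $\tau\in(t_k,t]$, whose size is at most $r_j+r_{j+1}\le3r_j$, and
$$n_a(t_k,\tau)\ge132\beta/r_0^2.$$

Choose the scale with $\frac25r_j<\varepsilon\le\frac45r_j$. Then $\varepsilon\ge d'_k$, and the size of the changepoint is at most $8\varepsilon$. For any $y$ as in (3), Lemma 3 gives
$$|y-\nu_a|\le2\,\omega(n_a(t_k,\tau))\le r_j/5.$$
Using (8) and $D_t\ge1/T$, we get
$$|x_j-y|\ge\tfrac45r_j\ge\varepsilon,\qquad\theta-y\le g_a+\tfrac1T+\tfrac15r_j\le\tfrac65r_j.$$
So (3) holds, and $\tau$ is critical at scale $\varepsilon$.

*Summing the deficits.* By (8), bound (4) applies to each of $x_0,\dots,x_j$. Therefore
$$t-\tau+1\le\sum_{i\le j}4Z_k/r_i\le8Z_k/r_0.$$
By (7), some $\sigma\le\tau$ selected at scale $\varepsilon$ satisfies $\tau-\sigma\le5Z_k/r_0$. Hence
$$D_t\le r_0\le\frac{13Z_k}{t-\sigma+1}.$$
For a fixed $\sigma$, the right-hand side sums over $t\ge\sigma$ to at most $13\beta Z_k$. Summing over selected changepoints with (6), then over scales and episodes, gives
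$$\sum_tD_t\le3d'_{\Upsilon+1}T+13\beta^2\sum_{k\le\Upsilon+1}Z_k\Big(1+\frac{32Z_k}\kappa\Big).$$
With (5) and Lemmas 10 and 11, this proves (ii). ∎

### 5.4 Proof of Theorem 7

Both parts use the same construction, with the following parameters.

- For (a), take $\Delta=1/8$, $h=1$ and $L=\max\{1,\lceil4\kappa\rceil\}$.
- For (b), take $h=\lfloor1/(4096\Delta^2\ln T)\rfloor\ge1$.

Define
$$\bar N=\frac{20B}\Delta,\qquad w=\Big\lfloor\frac{h(A-1)\Delta T}{192000\,B}\Big\rfloor,\qquad M=\Big\lfloor\frac T{4w}\Big\rfloor.$$
With suitable constants in the hypotheses, we have $w\ge1$ and $w\asymp AT/B$ in (a), and $w\ge2h$ and $w\asymp W$ in (b). Let
$$q=\min\Big\{\frac\Upsilon5,\frac w{L-1},\frac M2\Big\}\ \text{ in (a)},\qquad q=\min\Big\{\frac\Upsilon5,\frac w{L-1},\frac{\sqrt M}{15}\Big\}\ \text{ in (b)}.$$

If $q<200$, the claimed bounds are of order at most $AT/B\le\sqrt{AT}$. They then follow from the stationary lower bound: for $T\ge A$, every policy has regret at least $\sqrt{AT}/20$ on some stationary Bernoulli instance (Auer et al., 2002, Theorem 5.1 and its proof).

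Assume now that $q\ge200$. It suffices to prove $R_T\ge q\Delta w/32$. We have $L\le w$, $T\ge1600$ and $M\ge T/(8w)$. The last inequality implies
$$\frac{6\bar N}{h(A-1)}\le\frac M{200}.\tag{9}$$

**The environment.** All rewards are Bernoulli. In the stationary *base instance*, arm 1 has mean $1/2$ and the other arms have mean $p=1/2-\Delta$. Cut the first $4wM$ rounds into $M$ slots of length $4w$. For each slot $i$, draw independently:

- whether the slot is *active*, with probability $\rho=q/M\le1/2$;
- a uniform arm $a_i\ne1$;
- a uniform round $u_i$ in the second quarter of the slot;
- a uniform sign $\xi_i\in\{-1,1\}$.

In each of the first $\lfloor\Upsilon/2\rfloor$ active slots, arm $a_i$ has mean $p+2\xi_i\Delta$ during a *bump* that starts at $u_i$. The bump lasts $w$ rounds, with one exception. If the $h$-th pull of $a_i$ during the bump occurs in its $L$-th round or later, the bump ends right after that pull.

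There are at most $\Upsilon$ breakpoints, all changes have size $2\Delta$, and all segments have length at least $L$. The environment thus belongs to the required class.

We analyze an *ideal* process, with law $\tilde{\mathbb P}$. In it, every active slot has a bump, and the $h$-th pull always ends the bump. We couple it with the actual process by using the same random variables.

**First step: the ideal process looks stationary.** Let $\mathbb P_0$ be the law under the base instance. Condition on the agent's random seed and on its observations before slot $i$. The observations in the slot then have law $(1-\rho)Q_0+\rho Q_1$, where $Q_0$ is their conditional law under $\mathbb P_0$ and $Q_1$ is their law in an active slot. At most $h$ rewards are affected by the bump.

In case (a), the only affected reward is Bernoulli with mean $p$ after averaging over $\xi_i$. Hence $Q_1=Q_0$.

In case (b), we use the standard $\chi^2$ bound for sparse mixtures. We have
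$$\chi^2\big(\mathrm{Ber}(p\pm2\Delta)\,\|\,\mathrm{Ber}(p)\big)=\frac{4\Delta^2}{p(1-p)}\le18\Delta^2.$$
Convexity and data processing give $\chi^2(Q_1\|Q_0)\le(1+18\Delta^2)^h-1\le1$. The Kullback–Leibler divergence of the mixture from $Q_0$ is therefore at most $\rho^2$. By the chain rule, the total divergence is at most $M\rho^2\le1/225$.

In both cases, the laws of the action sequence under $\tilde{\mathbb P}$ and $\mathbb P_0$ are within total variation $1/20$. Let $G$ be the event that arms other than 1 are pulled at most $\bar N$ times in total. The regret assumption and Markov's inequality give $\mathbb P_0(G)\ge19/20$. Hence $\tilde{\mathbb P}(G)\ge9/10$.

**Second step: bumps are rarely pulled $h$ times.** Call a pull *counted* if it is among the first $\lfloor\bar N\rfloor$ pulls of arms other than 1. Let $N_i$ be the number of counted pulls in slot $i$. For $0\le j\le w$, let $F_i^j$ be the event that $a_i$ receives at least $h$ counted pulls in rounds $u_i,\dots,u_i+j-1$.

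If slot $i$ is inactive, $(a_i,u_i)$ is independent of the actions. By Markov's inequality and $\rho\le1/2$,
$$\tilde{\mathbb P}(F_i^j\mid i\text{ inactive})\le\frac{j\,\tilde{\mathbb E}[N_i\mid i\text{ inactive}]}{h(A-1)w}\le\frac{2j\,\tilde{\mathbb E}[N_i]}{h(A-1)w}.$$

Next, draw in advance the rewards of the first $h-1$ pulls of $a_i$ in rounds $u_i,\dots,u_i+w-1$. Once all other randomness is fixed, $F_i^j$ is determined by these rewards, in the same way whether or not the slot is active. In case (a), there are no such rewards.

In case (b), their log-likelihood ratio between the active and inactive cases is a sum of $h-1$ independent terms. Each term lies in $[-16\Delta,16\Delta]$ and has mean at most $18\Delta^2$ in the active case. As $18h\Delta^2\le1/2$, Hoeffding's inequality shows that, in the active case, the sum exceeds 1 with probability at most $\exp(-1/(2048h\Delta^2))\le T^{-2}$.

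In both cases, we obtain
$$\tilde{\mathbb P}(F_i^j\mid i\text{ active})\le3\,\tilde{\mathbb P}(F_i^j\mid i\text{ inactive})+T^{-2}.$$
Since $\sum_iN_i\le\bar N$, inequality (9) yields
$$\sum_i\tilde{\mathbb P}(i\text{ active},F_i^j)\le q\Big(\frac j{200w}+\frac1{T^2}\Big).\tag{10}$$

**Third step: the regret.** Consider the following events in the ideal process. Their failure probabilities come from the first step, from Chebyshev's inequality, and from (10) with Markov's inequality.

| Event | Failure probability at most |
|---|---|
| $G$ | $1/10$ |
| at most $2q$ slots are active | $1/q$ |
| at least $q/4$ slots are active with $\xi_i=1$ | $8/q$ |
| at most $q/8$ active slots satisfy $F_i^w$ | $8/100$ |
| no active slot satisfies $F_i^{L-1}$ | $1/200+1/T$ |

All five events hold with probability at least $1/2$. When they do, all pulls of arms other than 1 are counted, and there are at most $2q\le\lfloor\Upsilon/2\rfloor$ bumps. No bump receives $h$ pulls in its first $L-1$ rounds. The actual and ideal processes therefore coincide.

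Moreover, at least $q/8$ upward bumps last $w$ rounds and receive fewer than $h$ pulls. During such a bump, $a_i$ has mean $1/2+\Delta$ and every other arm has mean at most $1/2$. Each of these bumps thus costs at least $\Delta(w-h+1)\ge\Delta w/2$. The regret of every round is non-negative, so $R_T\ge q\Delta w/32$. ∎

## 6. Conclusion

We determined, up to logarithmic factors, the cost of not knowing the number of breakpoints when changes react to the agent. The separation scale $\sqrt{AT/\Upsilon}$, which appeared as a sufficient condition in the analysis of GLR-klUCB, is the threshold below which adaptation has a cost. Alert-UCB attains the optimal rate on both sides of this threshold.

Our results are theoretical. The constants and logarithms are not optimized, and we report no experiments. Two questions remain open. The first is the exact rate for changes of one small size, where Theorem 7(b) locates the threshold but need not be tight below it. The second is the full trade-off for $\kappa>0$ when the stationary regret may be much larger than $\sqrt{AT}$.

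## References

- Y. Abbasi-Yadkori, A. György and N. Lazić. A new look at dynamic regret for non-stationary stochastic bandits. *JMLR*, 2023.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- L. Besson, E. Kaufmann, O.-A. Maillard and J. Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR*, 2022. arXiv:1902.01575.
- Y. Cao, Z. Wen, B. Kveton and Y. Xie. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. *AISTATS*, 2019.
- Y. Chen, C.-W. Lee, H. Luo and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. *COLT*, 2019.
- A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
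- A. Gerogiannis, Y.-H. Huang, S. Bose and V. Veeravalli. Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782, 2026.
- Y.-H. Huang, A. Gerogiannis, S. Bose and V. Veeravalli. Detection augmented bandit procedures for piecewise stationary MABs: a modular approach. arXiv:2501.01291, 2025.
- F. Liu, J. Lee and N. Shroff. A change-detection based framework for piecewise-stationary multi-armed bandit problem. *AAAI*, 2018.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
- J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.
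- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## Appendix A. Proof of Proposition 2

Until its first alarm, GLR-klUCB forces one pull of each arm every $P=\lfloor2/\alpha_1\rfloor$ rounds. In the other rounds it maximizes the index $\max\{x:n_a\,\mathrm{kl}(\hat\mu_a,x)\le\ln t+3\ln\ln t\}$. By Pinsker's inequality, this index is at most $\hat\mu_a+\sqrt{3\ln(T)/(2n_a)}$.

Let $T$ be large and $\Delta=5\sqrt{P\ln(T)/T}\le1/4$. Rewards are deterministic. Arm 1 always pays $1/2$. Arm 2 pays $1/2-\Delta$ up to round $\lfloor T/2\rfloor$ and $1/2+\Delta$ afterwards. Before the change there is no alarm, and arm 2 is pulled $n\ge T/(4P)$ times.

The next $\lfloor T/1000\rfloor$ rounds contain at most $T/(900P)$ forced pulls of arm 2. We show by induction that they contain no alarm and no other pull of arm 2. Suppose that arm 2 has received $r\le T/(900P)\le n/3$ pulls since the change. Its empirical mean is at most $1/2-\Delta/2$, so its index is at most
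$$\tfrac12-\tfrac\Delta2+\sqrt{6P\ln(T)/T}<\tfrac12.$$
This is below the index of arm 1.

In the GLR statistic of arm 2, replace the overall average by $1/2-\Delta$. By convexity of $\mathrm{kl}$, the statistic is at most
$$r\,\mathrm{kl}(\tfrac12+\Delta,\tfrac12-\Delta)\le16r\Delta^2\le\tfrac49\ln T.$$
This is below the threshold, and the statistic of arm 1 is zero. The induction is complete.

The regret is thus $\Omega(\Delta T)$, and $\Delta$ is of order $(\ln(T)/T)^{1/4}$. ∎

## Appendix B. Concentration Inequalities

### B.1 Proof of Lemma 4

Fix an arm and integers $i,n\le T$. Condition on the history just before the $i$-th reward of this arm is drawn, if there is one, and let $x$ be its mean. For $i\le j<i+n$, let $Y'_j$ be the $j$-th reward of the arm if it exists and is drawn with mean $x$. Otherwise, set $Y'_j=x$.

Each $Y'_j$ lies in $[0,1]$ and has conditional mean $x$ given the history before it is drawn. By convexity, its conditional moment generating function at $\lambda$ is at most $1-x+xe^\lambda$. Chernoff's method on each side gives
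$$\mathbb P\big(n\,\mathrm{kl}(\hat Y'_{i:i+n-1},x)>\beta\big)\le2e^{-\beta}.$$
A union bound over the at most $T^3$ choices of arm, $i$ and $n$ concludes. ∎

### B.2 Proof of Lemma 11

For $\mathcal E_2$, fix $k$, $h$ and an interval $J$ with $|J|\le\sqrt h/\eta_k$. The variables
$$U_s=\min\{\lfloor(\eta_k/V_s)^2\rfloor,h\}/h$$
are independent and lie in $[0,1]$. Their mean is $h^{-1}\sum_{j\le h}\eta_k/\sqrt j\le2\eta_k/\sqrt h$. Hence $\mathbb E\exp(\sum_{s\in J}U_s)\le e^{2(e-1)}\le e^\beta$, and $\mathbb P(\sum_{s\in J}U_s>2\beta)\le e^{-\beta}$. A union bound gives $\mathbb P(\mathcal E_2^c)\le T^4e^{-\beta}$.

For $\mathcal E_3$, fix $k$, $\varepsilon$ and a rule. Marking is decided before $V_s$ is drawn. By (1), each marked round has $H_s\ge h(\varepsilon)$ with conditional probability $\beta\varepsilon/Z_k$. The failure probability is thus at most $(1-\beta\varepsilon/Z_k)^{Z_k/\varepsilon}\le e^{-\beta}$. There are at most $T^2$ pairs $(k,\varepsilon)$ and at most $T^2+2(T+1)\le3T^2$ rules for each. So $\mathbb P(\mathcal E_3^c)\le3T^4e^{-\beta}$.

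With Lemma 4, $\mathbb P(\mathcal E^c)\le5T^4e^{-\beta}\le5/T^2$. ∎

## Appendix C. Proof of Lemma 10

Let $s_t\le t$ be the latest breakpoint or start of an episode. The regret of a round is at most 1, so on $\mathcal E_1$, Proposition 5 gives
$$\mu^\star(t)-\mu_{A_t}(t)\le D_t+\min\{1,16\,\omega(m_{A_t}(t))\}+\min\{1,3\,\omega(n_{A_t}(s_t,t))\}.$$
We use the elementary bound
$$\sum_{j=0}^{n-1}\min\{1,16\,\omega(j)\}\le33\sqrt{\beta n}.\tag{11}$$

For the last term, apply (11) to each arm on each of the at most $2\Upsilon+1$ pieces delimited by breakpoints and restarts. By the Cauchy–Schwarz inequality, the total is at most $33\sqrt{\beta A(2\Upsilon+1)T}$.

For the middle term, charge round $t$ to an open round $s$ with $n_{A_t}(s,t)=m_{A_t}(t)$. The pulls of one arm charged to the same $s$ have distinct values of this count. By (11), charges to starts of episodes total at most $33\sqrt{\beta A(\Upsilon+1)T}$. Any other round $s$ is charged at most $33A\sqrt{\beta\min\{H_s,T\}}$. If $s$ belongs to an episode $k\le\Upsilon+1$, then
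$$\mathbb E\big[\sqrt{\min\{H_s,T\}}\ \big|\ \mathcal F_{s-1}\big]\le\int_0^{\eta_k}\min\Big\{\frac{\eta_k}v,\sqrt T\Big\}\,dv=\eta_k\big(1+\tfrac12\ln T\big)\le\beta\eta_{\Upsilon+1}.$$
Summing over $s$, and bounding the regret by $T$ outside $\mathcal E$, proves the lemma. ∎

## Appendix D. Proof of Lemma 9

We repeat the argument of Garivier and Moulines (2011) in $M=\lfloor\Upsilon/2\rfloor$ slots of length $4w$, where $w=\lfloor T/(4M)\rfloor\ge\max\{A,\kappa\}$.

By default, arm 1 pays $1/2$ and the other arms pay $0$. Each slot is active independently with probability $1/2$. In an active slot, a uniform arm $a\ne1$ pays $1$ for $w$ rounds, starting from a uniform round of the second quarter. Every realization is an oblivious environment in $\mathcal C(\Upsilon,\kappa)$.

Fix a slot, the agent's random seed and the history before the slot. Let $n$ be the number of pulls of arms other than 1 that the agent makes in the slot if it is inactive. Let $j=\lfloor\sqrt{(A-1)w}\rfloor\in[1,w]$.

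- If $n\ge j/2$, the inactive case contributes an expected regret of at least $j/8$.
- If $n<j/2$, consider the active case. The agent behaves as in the inactive case until it pulls $a$ while $a$ pays $1$. This happens within the first $j$ such rounds with probability at most $nj/((A-1)w)\le1/2$. The active case therefore contributes an expected regret of at least $j/8$.

The total expected regret is at least $Mj/8\ge c\sqrt{A\Upsilon T}$, and some realization has at least this regret. ∎
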